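\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf A Short Proof That Gaussian Toeplitz and Circulant Matrices Are Well Conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Qian \cite{PQ12} stated probabilistic bounds for the inverses of
Gaussian random Toeplitz and circulant matrices. We derive both bounds,
with their constants, from one short argument. It shows that, for either
class of $n\times n$ matrices, with entries of any mean and of variance
$\sigma^2$, the smallest singular value is at most $y$ with probability at most
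$\sqrt{2/\pi}\,ny/\sigma$. The argument rests on Parseval's identity and on
counting the zeros of a trigonometric polynomial. It needs no inversion
formula and avoids a gap in the original Toeplitz proof.
A small modification lowers the bound to $1.6\sqrt n\,y/\sigma$.
\end{abstract}


\section{Introduction}\label{sintro}

A matrix with independent Gaussian entries is unlikely to be ill conditioned
\cite{D88}, \cite{E88}, \cite{SST06}, and Sankar, Spielman and Teng
\cite{SST06} asked for similar estimates for structured matrices.
Let $T$ be an $n\times n$ Toeplitz matrix whose $2n-1$ defining entries are
independent Gaussian variables with mean $\mu$ and variance $\sigma^2$.
Let $p_1$ be the upper left entry of $T^{-1}$, and write
$F_\gamma(y)={\rm Probability}\{\gamma\le y\}$.
The main theorem of Pan and Qian \cite[Theorem 6.1]{PQ12} asserts that
there are random variables $\alpha$ and $\beta$ for which
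\begin{equation}\label{eqpq}
\|p_1T^{-1}\|\le \frac{2n}{\alpha\beta}
\qquad{\rm and}\qquad
F_\alpha(y),\ F_\beta(y)\le\sqrt{\frac{2n}{\pi}}\,\frac y\sigma
\quad{\rm for}~y\ge0.
\end{equation}
(The first inequality is misprinted there as
$F_{1/\|p_1T^{-1}\|}(y)\le 2n\alpha\beta$. We give the form that is derived
in their proof and restated in \cite[Theorem 7.2]{PQ13}.)

Their proof applies the Gohberg--Semencul formula \cite{GS72} and then
estimates two columns of $T^{-1}$, each by using the randomness of one
corner entry of $T$. The second step has a gap. If only the $k$th coordinate of a
vector ${\bf b}$ is random, then ${\bf u}^T{\bf b}$ has standard deviation
$\sigma|u_k|$, and \cite[Remark 6.1]{PQ12} omits the factor $|u_k|$.
The later paper \cite{PQ13} restores such factors, and its conclusion
is conditional on their not being small.
The factor $p_1$ must also be controlled before (\ref{eqpq})
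bounds the condition number. The approach of
\cite{M20} to the conditioning of $T$ depends on a conjecture about the smallest
singular value. We know of no earlier complete proof of (\ref{eqpq}).

We estimate the smallest singular value directly. Move the random matrix around
an ellipse in a way that preserves its distribution. By Parseval's identity,
the smallest singular value has expected speed at least $\sigma\sqrt{2/\pi}$,
whatever the current nonsingular matrix is. On the other hand, it visits almost every level at
most $4n$ times. It therefore spends little time near zero.
This gives (\ref{eqpq}) for all $n$, $\mu$ and $\sigma$, a bound on
$\|T^{-1}\|$ that is free of $p_1$, and the circulant bound of
\cite[Theorem 7.1(b)]{PQ12}.

The ingredients have precedents. Rotating a pair of Gaussian vectors and
counting the zeros of the resulting trigonometric polynomial is
Kane's method for polynomial threshold functions \cite{K11}.
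Bounding the density of eigenvalues through their speed goes back to
Wegner \cite{W81}. Sen and Vir\'ag \cite{SV11} proved an estimate of
that kind for symmetric Toeplitz matrices, and our refinement follows them
in varying one Fourier mode at a time.
Lemma \ref{lepars} is close in spirit to Rump's theorem that
the distance from a Toeplitz matrix to singularity is attained by a Toeplitz
perturbation \cite{R03}. Together with the estimates for the volumes of tubes
in \cite{D88}, \cite{BCL08}, his theorem offers another
route to polynomial bounds, through integral geometry.
Our proofs invoke none of these results.

Sections \ref{sdef} and \ref{stplc} contain one deterministic lemma each,
and Section \ref{sgauss} fixes the random model.
Section \ref{smain} completes the proof of (\ref{eqpq}).
Section \ref{ssharp}, which is not needed for that proof, improves the
dependence on $n$, and Section \ref{sconc} concludes.


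\section{Definitions and a basic lemma}\label{sdef}

Matrices are real and of size $n\times n$ unless we say otherwise,
and $\|\cdot\|$ is the 2-norm. We write
$s(A)=\min_{\|{\bf x}\|=1}\|A{\bf x}\|$ for the smallest singular value of $A$,
so that $|s(A)-s(B)|\le\|A-B\|$. A nonsingular matrix $A$ satisfies
$\|A^{-1}\|=1/s(A)$ and has the condition number $\kappa(A)=\|A\|/s(A)$.

A symmetric matrix $H$ has a unit eigenvector ${\bf u}_H$ with
$H{\bf u}_H=\pm s(H){\bf u}_H$. We fix it as a Borel function of $H$:
prefer the sign $+$ if both signs occur, and normalize the first nonzero column
of the orthogonal projector onto the eigenspace.

We use the standard change of variable for a function that need not be monotone.

\begin{fact}\label{faban} (Banach's formula, see \cite[Section 3.3]{EG92}.)
A Lipschitz function $f:[0,2\pi)\to\mathbb R$ is differentiable almost
everywhere, and for $y\ge0$ it satisfies
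$$\int_{\{0<f\le y\}}|f'(\theta)|\,d\theta=\int_0^y\#\{\theta:f(\theta)=x\}\,dx.$$
\end{fact}

\begin{lemma}\label{leell}
Let $H_\theta=A+B\cos\theta+C\sin\theta$ for symmetric matrices $A$, $B$, $C$,
and let $H'_\theta$ be its derivative in $\theta$.
Suppose that the columns of $B$ and $C$ lie in a common subspace of dimension
at most $r$ (one can always take $r=n$). Then for $y\ge0$,
$$\int_0^{2\pi}{\bf 1}_{\{0<s(H_\theta)\le y\}}\,
|{\bf u}_{H_\theta}^TH'_\theta{\bf u}_{H_\theta}|\,d\theta\le4ry.$$
\end{lemma}

\begin{proof}
The function $f(\theta)=s(H_\theta)$ is Lipschitz. Fix a point $\theta$ where
it is positive and differentiable, and put ${\bf u}={\bf u}_{H_\theta}$.
The function $\tau\mapsto\|H_\tau{\bf u}\|-f(\tau)$ is nonnegative and vanishes
at $\theta$, so its derivative vanishes there too. Hence
$$f'(\theta)=\frac{(H_\theta{\bf u})^TH'_\theta{\bf u}}{\|H_\theta{\bf u}\|}
=\pm{\bf u}^TH'_\theta{\bf u}.$$
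Next, $f(\theta)=x$ implies $\det(H_\theta-xI)\det(H_\theta+xI)=0$.
In a suitable orthonormal basis at most $r$ rows of $H_\theta$ depend on
$\theta$, so this product is a trigonometric polynomial of degree at most $2r$.
For all but finitely many $x$ it is nonzero at $\theta=0$, and it then has
at most $4r$ zeros in $[0,2\pi)$. Apply Fact \ref{faban}.
\end{proof}


\section{Toeplitz, circulant and Hankel matrices}\label{stplc}

Fix an integer $N\ge n$. For ${\bf t}=(t_k)_{k=0}^{N-1}\in\mathbb R^N$,
with subscripts read modulo $N$, put
$$T({\bf t})=(t_{i-j})_{i,j=0}^{n-1},\qquad H({\bf t})=(t_{i+j})_{i,j=0}^{n-1}.$$
Then $T({\bf t})$ is a general {\em Toeplitz} matrix if $N=2n-1$ and a general
{\em circulant} matrix if $N=n$. The {\em Hankel} matrix $H({\bf t})$ is symmetric.
If $J$ is the permutation matrix that reverses the order of the coordinates, then
\begin{equation}\label{eqth}
T({\bf t})J=H({\bf h}),\qquad{\rm where}~h_k=t_{k-n+1}.
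\end{equation}

Let $U$ be the set of the $N$th roots of unity. With a vector ${\bf v}$ of
dimension at most $N$ we associate the polynomial $v(z)=\sum_{k\ge0}v_kz^k$.
Parseval's identity reads $\|{\bf v}\|^2=\frac1N\sum_{z\in U}|v(z)|^2$.

\begin{lemma}\label{lepars}
For every unit vector ${\bf u}\in\mathbb R^n$ there is a vector
${\bf w}\in\mathbb R^N$ such that
${\bf u}^TH({\bf t}){\bf u}={\bf w}^T{\bf t}$ for all ${\bf t}$.
It satisfies $w(z)=u(z)^2$ for $z\in U$, and $\|{\bf w}\|\ge1$.
\end{lemma}

\begin{proof}
Both identities hold for $w_k=\sum_{i+j\equiv k\ ({\rm mod}\ N)}u_iu_j$.
Parseval's identity and the Cauchy--Schwarz inequality give
\[
\|{\bf w}\|^2=\frac1N\sum_{z\in U}|u(z)|^4\ge
\Big(\frac1N\sum_{z\in U}|u(z)|^2\Big)^2=1.\qedhere
\]
\end{proof}


\section{Gaussian structured matrices and their nonsingularity}\label{sgauss}

\begin{definition}\label{defg}
From now on $T=M+T({\bf g})$, where $M$ is a fixed Toeplitz matrix and
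${\bf g}\in\mathbb R^N$ has independent Gaussian coordinates with mean $0$ and
variance $\sigma^2>0$.
\end{definition}

When all entries of $M$ equal $\mu$, the choices $N=2n-1$ and $N=n$ give the
Gaussian random Toeplitz and circulant matrices of \cite{PQ12}.
The variable $g_0$ occurs exactly on the main diagonal of $T$. Thus $\det T$ is a
monic polynomial in $g_0$, and $s(T)>0$ with probability 1.

By (\ref{eqth}), the matrix $TJ$ is distributed as the symmetric matrix
$H=MJ+H({\bf g})$. Since $s(TJ)=s(T)$, we have
\begin{equation}\label{eqcdf}
F_{s(T)}(y)={\rm Probability}\{0<s(H)\le y\}.
\end{equation}


\section{The smallest singular value of Gaussian Toeplitz and circulant matrices}\label{smain}

\begin{theorem}\label{thmain}
For the matrix $T$ of Definition \ref{defg} and all $y\ge0$,
$$F_{s(T)}(y)\le\sqrt{\frac2\pi}\,\frac{ny}{\sigma}.$$
\end{theorem}

\begin{proof}
Let $\widehat{\bf g}$ be an independent copy of ${\bf g}$, and put
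$${\bf g}_\theta={\bf g}\cos\theta+\widehat{\bf g}\sin\theta,\qquad
H_\theta=MJ+H({\bf g}_\theta).$$
For each $\theta$ the pair $({\bf g}_\theta,{\bf g}'_\theta)$ is a rotation of
$({\bf g},\widehat{\bf g})$ and so has the same distribution.
Hence $(H_\theta,H'_\theta)$ is distributed as $(H,H(\widehat{\bf g}))$.
Take expectations in Lemma \ref{leell} with $r=n$ to obtain
\begin{equation}\label{eqkey}
2\pi\,\E\big[{\bf 1}_{\{0<s(H)\le y\}}\,|{\bf u}_H^TH(\widehat{\bf g}){\bf u}_H|\big]\le4ny.
\end{equation}
Now condition on ${\bf g}$, which fixes $H$ and ${\bf u}_H$. By Lemma \ref{lepars},
the variable ${\bf u}_H^TH(\widehat{\bf g}){\bf u}_H={\bf w}^T\widehat{\bf g}$
is then Gaussian with mean $0$ and standard deviation $\sigma\|{\bf w}\|\ge\sigma$.
Its expected absolute value is therefore at least $\sigma\sqrt{2/\pi}$.
By (\ref{eqcdf}) and (\ref{eqkey}),
$2\pi\sigma\sqrt{2/\pi}\,F_{s(T)}(y)\le4ny$, which is the claimed bound.
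\end{proof}

For $N=n$ this is the circulant bound of \cite[Theorem 7.1(b)]{PQ12}.
For $N=2n-1$, part (a) below is the main theorem of that paper,
with $n$ in place of $2n$.

\begin{corollary}\label{copq}
(a) The variables $\alpha=\beta=\sqrt n\,s(T)$ satisfy (\ref{eqpq}), and in fact
$\|p_1T^{-1}\|\le n/(\alpha\beta)$.

(b) For $0<\delta<1/2$, with probability at least $1-2\delta$ we have
$\kappa(T)\le\frac n\delta\big(\frac{\|M\|}\sigma+\frac N\delta\big)$.
\end{corollary}

\begin{proof}
(a) Theorem \ref{thmain} gives
$F_\alpha(y)=F_{s(T)}(y/\sqrt n)\le\sqrt{2n/\pi}\,y/\sigma$.
Since $|p_1|\le\|T^{-1}\|$, we have
$\|p_1T^{-1}\|\le1/s(T)^2=n/(\alpha\beta)$.

(b) We have $\|T({\bf g})\|\le\sum_k|g_k|$, and by Markov's inequality this sum
exceeds $N\sigma/\delta$ with probability at most $\delta$.
By Theorem \ref{thmain}, the event $s(T)\le\delta\sigma/n$ also has
probability at most $\delta$.
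\end{proof}

The proof of part (a) applies with any entry of $T^{-1}$ in place of $p_1$.


\section{Sharper bounds on the extremal singular values}\label{ssharp}

If we rotate a single Fourier mode of ${\bf g}$, then Lemma \ref{leell}
applies with $r\le2$. This saves a factor of order $\sqrt n$ for
both Toeplitz and circulant matrices.

\begin{theorem}\label{thsharp}
For the matrix $T$ of Definition \ref{defg} and all $y\ge0$,
$$F_{s(T)}(y)\le2\sqrt{\frac N\pi}\,\frac y\sigma.$$
For $N\le2n$ this is at most $2\sqrt{2n/\pi}\,y/\sigma\le1.6\sqrt n\,y/\sigma$.
\end{theorem}

\begin{proof}
Fix $z\in U$. Let $V\subseteq\mathbb R^N$ be spanned by the real and imaginary
parts of $(z^k)_{k=0}^{N-1}$, let $r=\dim V$, and let $P$ be the orthogonal
projector onto $V$. If $z=\pm1$, then $r=1$ and the real part has squared norm $N$.
Otherwise $\sum_kz^{2k}=0$, so the two parts are orthogonal, each has
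squared norm $N/2$, and $r=2$. In both cases the vectors of Lemma \ref{lepars} satisfy
\begin{equation}\label{eqpw}
\|P{\bf w}\|=\sqrt{r/N}\,|w(z)|=\sqrt{r/N}\,|u(z)|^2.
\end{equation}
Every ${\bf t}\in V$ has the form $t_k=\Re(cz^k)$ with $c\in\mathbb C$.
The columns of $H({\bf t})=(\Re(cz^iz^j))_{i,j}$ therefore lie in the span of the real
and imaginary parts of $(z^i)_{i=0}^{n-1}$, which has dimension at most $r$.
Thus Lemma \ref{leell} applies, with this $r$, to
$$H_\theta=MJ+H\big((I-P){\bf g}+P{\bf g}\cos\theta+P\widehat{\bf g}\sin\theta\big).$$
By rotation invariance, $(H_\theta,H'_\theta)$ is distributed as
$(H,H(P\widehat{\bf g}))$. Take expectations and condition on ${\bf g}$ as before.
With ${\bf u}={\bf u}_H$, the variable
${\bf u}^TH(P\widehat{\bf g}){\bf u}=(P{\bf w})^T\widehat{\bf g}$ now has
standard deviation $\sigma\|P{\bf w}\|$, and (\ref{eqpw}) yields
$$2\pi\sigma\sqrt{\frac2\pi}\sqrt{\frac rN}\;
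\E\big[{\bf 1}_{\{0<s(H)\le y\}}|u(z)|^2\big]\le4ry.$$
Since $r\le2$, the expectation is at most $2\sqrt{N/\pi}\,y/\sigma$.
Average over $z\in U$, and use $\frac1N\sum_{z\in U}|u(z)|^2=1$ and (\ref{eqcdf}).
\end{proof}

\begin{corollary}\label{cokappa}
For $0<\delta<1/2$, with probability at least $1-2\delta$ we have
$$\kappa(T)\le\frac2\delta\sqrt{\frac N\pi}
\Big(\frac{\|M\|}\sigma+\sqrt{2N\ln(N/\delta)}\Big).$$
\end{corollary}

\begin{proof}
The matrix $T({\bf g})$ is a block of an $N\times N$ circulant matrix, which is
normal and has the eigenvalues $g(z)$, $z\in U$. Hence
$\|T({\bf g})\|\le\max_{z\in U}|g(z)|$.
Each $g(z)$ is either a centered real Gaussian variable of variance $N\sigma^2$ or has
independent centered Gaussian real and imaginary parts of variance $N\sigma^2/2$.
In both cases $|g(z)|>x$ has probability at most $\exp(-x^2/(2N\sigma^2))$ for $x\ge0$.
So $\|T({\bf g})\|>\sigma\sqrt{2N\ln(N/\delta)}$ has probability at most $\delta$.
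Combine this with Theorem \ref{thsharp} for $y=\frac12\delta\sigma\sqrt{\pi/N}$.
\end{proof}

\begin{remark}\label{renorms}
Let $N=2n-1$. By Theorems \ref{thmain} and \ref{thsharp} we may take
$\alpha=\beta=\min\{2,\sqrt n\}\,s(T)$ in (\ref{eqpq}), and the factor $2n$
then drops to $\min\{4,n\}\le2\sqrt n$. Since $\|A\|_h\le\sqrt n\,\|A\|$ for
$h=1,\infty$, the bound (\ref{eqpq}) also holds in these two norms,
which are considered in \cite{PQ13}.
\end{remark}

\begin{remark}\label{recols}
The statement of \cite[Theorem 6.1]{PQ12} leaves $\alpha$ and $\beta$ unspecified.
The argument given there chooses the reciprocal norms of the first and last
columns of $T^{-1}$, which differ from our choice. Both are at least $s(T)$, so
Theorem \ref{thsharp} bounds their distribution functions by
$2\sqrt{2n/\pi}\,y/\sigma$. We do not claim that the factor $2$ can be removed
for this particular pair.
\end{remark}


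\section{Conclusions}\label{sconc}

The bounds of \cite{PQ12} on Toeplitz and circulant inverses both follow from
comparing the speed of the smallest singular value along a random ellipse with
the number of times it can visit a level. The Toeplitz structure enters only through
the symmetry of $TJ$ and the identity $w(z)=u(z)^2$.
The refined estimate has the same order $\sqrt n\,y/\sigma$ as the one in
\cite{SST06} for $n^2$ independent entries, and it allows any Toeplitz mean.
For mean zero it gives $\kappa(T)=O(n\sqrt{\log n})$ with any fixed probability
less than 1. The rotation requires Gaussian entries.
Is there a comparably short proof of a polynomial bound for
Toeplitz matrices of random signs?


\end{document}
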